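# Bicriteria Approximation Schemes for Sensor Placement under Steady-State Dilution in Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contamination detection in water networks with steady flows and complete mixing, where a sensor responds only if the diluted concentration reaches its detection limit. For arbitrary detection tables, the greedy guarantee of $1-1/e$ is optimal and the expected penalty is inapproximable, unless P = NP. We overcome both barriers on planar networks, and on all networks excluding a fixed minor. We assume equal sensor costs and allow our sensors an arbitrarily small fixed tolerance in their detection limits. In expected polynomial time, $k$ sensors then achieve a $1-\varepsilon$ fraction of the optimal penalty reduction, and $(1+\varepsilon)k$ sensors come within a factor $1+\varepsilon$ of the optimal penalty for $k$ sensors. Both results follow from a new separator theorem for thresholded Green's functions of arbitrary nonnegative weights on minor-free digraphs. Without the tolerance, the planar problem is APX-hard. If deadlines are combined with dilution, $1-1/e$ is again optimal, even at treewidth two.

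**Keywords:** Sensor placement, dilution, Green's functions, graph separators, approximation schemes.

## Introduction

Krause *et al.* (2008) showed that the benefit of a sensor placement in a water network is submodular, so that greedy selection obtains 63% of the optimal penalty reduction. They also showed that the remaining penalty admits no approximation guarantee unless P = NP. Both results treat the output of the hydraulic simulator as an arbitrary table, for which 63% cannot be improved (Feige, 1998).

Actual tables are produced by water moving through a nearly planar system of pipes. This raises the question of whether the physics and the layout permit placements that are provably close to optimal.

If every trace of contaminant is detectable and flows are steady, detection depends on shortest paths, and planar methods apply. Real sensors have detection limits. The concentration at a sensor is a sum over all routes from the intrusion, and the Voronoi arguments used for shortest paths fail for such sums.

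In this paper, we treat dilution for steady flows, equal sensor costs and networks that exclude a fixed minor. This includes planar networks with a bounded number of pipe crossings. A placement is evaluated *with tolerance* $\gamma$ if its detection limits are lowered by the factor $1-\gamma$. The optimum is always evaluated without tolerance. For all fixed $\varepsilon,\gamma\in(0,1)$, we obtain the following results.

- With tolerance $\gamma$, greedy selection followed by local search achieves a $1-\varepsilon$ fraction of the optimal penalty reduction. Sensors may fail independently, with probabilities bounded away from one.
- With tolerance $\gamma$ and $(1+\varepsilon)k$ sensors, we can come within a factor $1+\varepsilon$ of the optimal expected penalty for $k$ sensors, however small it is. With the same resources we can match the optimal worst-case penalty.
- If the benefit is a concave function of the strongest signal, we obtain an approximation scheme with no tolerance and no extra sensors.
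- In general the tolerance cannot be removed, and detection deadlines cannot be added, unless P = NP.

The results are theoretical. The exponents of the running times are large, and we report no experiments.

## Related work

Coverage defined by a threshold on steady-state mixing fractions goes back to Lee and Deininger (1992). Berger-Wolf *et al.* (2005) related travel-time models to domination and $k$-center problems. Berry *et al.* (2006) and Krause *et al.* (2008) optimize over simulated tables. To our knowledge, no polynomial-time ratio better than the $1-1/e$ of Nemhauser *et al.* (1978) was known for dilution on planar networks, with or without tolerance.

The closest algorithmic results use local search on set systems that have a planar or minor-free *support*, a graph in which every set is connected (Mustafa and Ray, 2010; Chan and Har-Peled, 2012). Chaplick *et al.* (2018) treat maximum coverage in this way, and our analysis of local search follows their use of balanced exchanges. For shortest paths, the required graph comes from contracting Voronoi cells (Cohen-Addad *et al.*, 2016; Browne and Chang, 2026). Bhore *et al.* (2026) improve on $1-1/e$ by a constant for a wider class of set systems. Dilution does not give minor-free supports: the proof of Theorem 4 realizes a subdivision of any cubic graph as the detection sets of a planar network.

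Our proofs use several known ideas. Deriving separators from flows and crossings is the method of Matoušek (2014) and Lee (2017). Extracting a minor from random paths follows Korhonen and Lokshtanov (2024). We also use the rounding of Calinescu *et al.* (2005), recursive division (Frederickson, 1987), double sampling (Haussler and Welzl, 1987) and multiplicative weights (Arora *et al.*, 2012). The main new ingredients are Lemmas 2 and 4. The first is an analogue, for sums over walks, of the VC-dimension bound for balls due to Chepoi *et al.* (2007). The second replaces the Voronoi diagram.

## Sensor placement under dilution

A *network* is a directed graph $G=(V,E)$ with a nonnegative matrix $P$ that is supported on $E$ and has spectral radius less than one. In a water network, $P(z,z')$ is the share of the inflow of $z'$ that comes from $z$, multiplied by the fraction of contaminant that survives decay in the pipe. The *Green's function*

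$$g(u,x)=\sum_{n\ge0}P^n(u,x)$$

is the steady concentration at $x$ caused by a unit source at $u$. Cycles are allowed, and we make no assumption on degrees or on the range of the weights. Throughout, the undirected graph underlying $G$ has no $K_h$ minor, for a fixed $h\ge3$. Planar networks have no $K_5$ minor. All input numbers are rational.

A *scenario* $i$ has an intrusion node $u_i$, a strength $\mu_i>0$ and a weight $w_i\ge0$. A *location* $s\in\mathcal S$ has a node $x_s$ and a detection limit $\tau_s>0$. The *signal* of $i$ at $s$ is

$$M(i,s)=\mu_i\,g(u_i,x_s)/\tau_s .$$

The locations that detect $i$, without and with tolerance, are

$$S_i=\{s:M(i,s)\ge1\},\qquad S_i^\gamma=\{s:M(i,s)>1-\gamma\}.$$

For a placement $\mathcal A\subseteq\mathcal S$, the *penalty reduction* $R(\mathcal A)$ is the total weight of the scenarios with $S_i\cap\mathcal A\ne\emptyset$. The *penalty* $\Pi(\mathcal A)$ is the total weight of the others. We define $R^\gamma$ and $\Pi^\gamma$ in the same way from the sets $S_i^\gamma$.

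**Example.** The weight $w_i$ can be the probability of an intrusion times the harm it does if unnoticed. The model also covers any benefit that is a nondecreasing function of the strongest signal $\max_{s\in\mathcal A}M(i,s)$ and vanishes at zero. This signal takes at most $|\mathcal S|$ positive values. The benefit is therefore a sum of steps, and each step is a scenario with a rescaled strength.

**Structure of the detection sets.** Our main theorem cuts any fractional placement into pieces of constant size that barely overlap. For $y:\mathcal S\to\mathbb R_{\ge0}$, the *mass* of a set $X$ is $y(X)=\sum_{s\in X}y(s)$.

**Theorem 1.** *For every $h$ and all $\varepsilon,\gamma\in(0,1)$, there is an integer $C$ with the following property. For any instance on a $K_h$-minor-free network and any $y\ge0$ of total mass $m$, there are a set $N\subseteq\mathcal S$ and a family of subsets of $\mathcal S$, called pieces, such that:*

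*(a) every piece has mass at most $C$;*

*(b) $|N|\le\varepsilon m$ and $\sum_s y(s)\,\mathrm{ex}(s)\le\varepsilon m$, where $\mathrm{ex}(s)$ counts the pieces containing $s$ beyond the first;*

*(c) for every scenario with $y(S_i)\ge1/2$, either $N$ meets $S_i^\gamma$ or one piece contains all of $S_i$.*

*For fixed $h,\varepsilon,\gamma$, these sets can be found in expected time polynomial in $m$ and the input size.*

All proofs follow the references. The main difficulty is that a scenario may produce a signal just below $1-\gamma$ at every location outside $S_i$. Most of a detectable signal may then travel through a busy part of the network, where all routes meet. We construct a random interruption rule that removes this common background. In a minor-free network, we show that the rule usually cannot remove the excess that distinguishes a detectable signal from the background. The surviving routes rarely meet, and this forces small separators.

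## Algorithms for optimization

### Maximizing the penalty reduction

We place $\lceil\varepsilon k\rceil$ sensors greedily. We choose the others by local search, exchanging a constant number at a time. The algorithm needs only the table $M$, and Theorem 1 is used only in its analysis.

**Theorem 2.** *Fix $h$ and $\varepsilon,\gamma\in(0,1)$. On $K_h$-minor-free networks, a deterministic polynomial-time algorithm finds a placement $\mathcal A$ with $|\mathcal A|\le k$ and*

$$R^\gamma(\mathcal A)\ge(1-\varepsilon)\max_{|\mathcal O|\le k}R(\mathcal O).$$

### Minimizing the penalty

When nearly all intrusions can be detected, Theorem 2 says little about the remaining penalty. For this objective we solve a linear program, divide its solution by Theorem 1, and optimize within each piece by enumeration. A reweighting loop ensures that some division has little overlap on the unknown optimal placement.

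**Theorem 3.** *Fix $h$ and $\varepsilon,\gamma\in(0,1)$. On $K_h$-minor-free networks, an algorithm with expected polynomial running time finds a placement $\mathcal A$ with $|\mathcal A|\le(1+\varepsilon)k$ and*

$$\Pi^\gamma(\mathcal A)\le(1+\varepsilon)\min_{|\mathcal O|\le k}\Pi(\mathcal O).$$

In particular, if $k$ sensors can detect every intrusion, the algorithm detects every intrusion with tolerance $\gamma$.

### A note on tolerance and deadlines

In the *timed model*, pipes have travel times and each scenario has a deadline. Only walks that arrive by the deadline contribute to the signal.

**Theorem 4.** *(a) There is $\varepsilon_0>0$ for which the following two cases are NP-hard to distinguish on planar acyclic networks, without tolerance: some $k$ sensors detect every scenario, or every placement of at most $(1+\varepsilon_0)k$ sensors misses at least an $\varepsilon_0$ fraction of the weight.*

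*(b) Fix $\varepsilon,\gamma\in(0,1)$. In the timed model, it is NP-hard to find $k$ sensors with $R^\gamma(\mathcal A)\ge(1-1/e+\varepsilon)\max_{|\mathcal O|\le k}R(\mathcal O)$, even on planar acyclic networks of treewidth two.*

## Extensions

The following statements again concern steady flows on $K_h$-minor-free networks, with fixed parameters.

### Adversarial intrusions

Suppose that each scenario has a penalty that is nonincreasing in its strongest signal, and that we want to minimize the largest penalty. The optimum for $k$ sensors is one of polynomially many values. Each candidate value prescribes a required signal for every scenario. We rescale the strengths accordingly, omit the scenarios that require nothing, and apply Theorem 3 with unit weights. At the correct value the optimal $\Pi$ is zero. Hence $(1+\varepsilon)k$ sensors with tolerance $\gamma$ match the optimal worst-case penalty.

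### Sensor failures

Suppose that the sensor at $s$ works with probability $q_s\ge q_0$, independently of the others, for a fixed $q_0>0$. Let $R$ and $R^\gamma$ denote expected detected weight. Theorem 2 remains true, and we prove it in this form.

### Concave benefits

Suppose that the objective is $\sum_i r_i(\max_{s\in\mathcal A}M(i,s))$, where each $r_i$ is concave and nondecreasing with $r_i(0)=0$. Since $r_i(t/(1-\gamma))\le r_i(t)/(1-\gamma)$, the decomposition into steps satisfies $R\ge(1-\gamma)R^\gamma$. Theorem 2 therefore gives an approximation scheme with no tolerance.

For example, $r_i(t)=\min(1,t)$ is the detection probability when the strength is $\mu_i/U$, with $U$ uniform on $(0,1)$. The choice $r_i(t)=t$ covers the selection of $k$ representatives under personalized PageRank similarity in a minor-free digraph.

## Conclusions

For steady flows on minor-free networks with equal sensor costs, an arbitrarily small tolerance in the detection limit raises the achievable guarantee from $1-1/e$ to $1-\varepsilon$. With a small fraction of extra sensors, the penalty itself becomes approximable. Exact limits and deadlines each restore hardness. Location-specific costs and practical running times remain open.

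## Proofs

Logarithms are natural. Constants in the lemmas depend only on $h$ and $\gamma$.

### Random walks and minors

Write $(Pf)(z)=\sum_{z'}P(z,z')f(z')$ and $\Delta f=f-Pf$, so that $f(u)=\sum_zg(u,z)\Delta f(z)$. Call $f\ge0$ *superharmonic* if $\Delta f\ge0$. Each $g(\cdot,x)$ is superharmonic, and the property is preserved by minima and nonnegative combinations.

Let $\beta$ be superharmonic with $\beta(u)>0$. The *$\beta$-walk* from $u$ (Doob's transform) moves from $z$ to $z'$ with probability $P(z,z')\beta(z')/\beta(z)$, and ends with probability $\Delta\beta(z)/\beta(z)$. Its expected number of visits to $z$ is $g(u,z)\beta(z)/\beta(u)$. If $f$ is superharmonic, then $f/\beta$ along the walk, set to zero after the end, is a nonnegative supermartingale. Hence

$$\Pr[f\ge t\beta\text{ somewhere on the walk}]\le\frac{f(u)}{t\,\beta(u)}.\tag{1}$$

The same bound applies from any stopping time onward.

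For $\beta=g(\cdot,x)$, the walk goes from $u$ to $x$, and its probability is proportional to the product of its edge weights. Its reversal is therefore the $g(u,\cdot)$-walk from $x$ for the transposed matrix, and (1) also applies to the reversal.

Let $H$ be $K_h$ with every edge replaced by a path of four edges. It is bipartite and has fewer than $2h^2$ edges. Two edges of $H$ are *far* if they share no endpoint and no edge joins them.

**Lemma 1.** *One cannot assign a node of $G$ to each vertex of $H$, and to each edge a connected subgraph containing the nodes of its endpoints, so that far edges receive disjoint subgraphs.*

*Proof.* Suppose such an assignment exists. For a vertex $v$ of $K_h$, let $B_v$ be the union of the subgraphs of the edges at $v$. These sets are connected and pairwise disjoint. For an edge $vv'$ of $K_h$, let $C_{vv'}$ be the union of the subgraphs of the two middle edges of its path. It is connected, meets $B_v$ and $B_{v'}$, and avoids all other sets $B$ and $C$. Shortest paths from $B_v$ to $B_{v'}$ inside the sets $C_{vv'}$ complete a $K_h$ minor. $\square$

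### Few patterns of signals

A *signal matrix* is any matrix with entries $M_{ij}=\mu_ig(u_i,x_j)/\tau_j$, for arbitrary nodes (with repetitions allowed) and arbitrary positive scales. Its transpose is a signal matrix of the reversed network. An entry is *high* if it is at least $1$, and *low* if it is at most $1-\gamma$. We write $\beta_j=g(\cdot,x_j)/\tau_j$.

We use two published results.

- **Disambiguation** (Alon *et al.*, 2021). Consider a family of partial $0/1$ functions on $n\ge2$ points that realizes all $0/1$ patterns on no set of more than $d$ points. Then there are $n^{O(d\log n)}$ total functions such that every member of the family extends to one of them.
- **The induced bipartite Ramsey theorem** (see Diestel, 2017, Section 9.3). For every bipartite graph $Q$, there is a bipartite graph $Q'$ such that every two-coloring of the edges of $Q'$ contains an induced copy of $Q$, respecting the sides, whose edges have one color.

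**Lemma 2.** *The columns of a signal matrix with $n\ge2$ rows can be partitioned into $\exp(O(\log^2n))$ classes so that no row has both a high and a low entry within one class.*

*Proof.* By disambiguation, it suffices to bound the number of rows on which all high/low patterns occur. If there is no bound in terms of $h$ and $\gamma$, then every finite pattern occurs in a signal matrix of some $K_h$-minor-free network.

Put $K=8h^4$ and color the high entries according to whether they exceed $K$. Apply the Ramsey theorem to a pattern that contains both patterns described below. One of the following cases must then occur.

*Case 1: a signal matrix has entries above $K$ on the edges of $H$ and low entries elsewhere.* Assign to each edge $(i,j)$ a $\beta_j$-walk from $u_i$. Suppose the walks of far edges $(i,j)$ and $(i',j')$ meet. At the common node, either $\beta_{j'}\ge\beta_j$ or $\beta_j\ge\beta_{j'}$. By (1), this has probability at most $M_{ij'}/M_{ij}+M_{i'j}/M_{i'j'}\le2/K$. There are fewer than $2h^4$ pairs of edges, so a union bound contradicts Lemma 1.

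*Case 2: a signal matrix with $n$ rows has one column for each of the $2^n$ patterns, and all its entries are at most $K$.* Here $n$ is a sufficiently large constant. Averages over $j$ are uniform. Put

$$\eta=\gamma/(100K),\qquad b=\mathbb E_j\beta_j,\qquad r_j=\beta_j/b.$$

Half of the entries in each row are high, so $r_j(u_i)\le2K$.

A *trial* for $(i,j)$ produces a $\beta_j$-walk from $u_i$ with probability $M_{ij}/K$, and nothing otherwise. A *random trial* uses a uniform pair $(i,j)$. Given $i$, and given that a walk is produced, that walk is a $b$-walk from $u_i$. Let $Z$ be the set of nodes visited by $T$ independent random trials. Let $F(i,j)$ be the probability, given $Z$, that a new trial for $(i,j)$ produces a walk avoiding $Z$. Put $p(Z)=\mathbb E_{i,j}F(i,j)$.

We claim that $\mathbb E\,p(Z)\le\eta$ for a sufficiently large constant $T$, independent of $n$. Suppose not. Let the sides of $H$ have sizes $n_1$ and $n_2$. Give its vertices independent uniform rows and columns, respectively, and run an independent trial for each edge. Since $F\le1$, the product of $F$ over the edges of $H$ is at least the product over all $n_1n_2$ pairs. Jensen's inequality, applied to each side and then to $Z$, shows that all these trials produce walks avoiding $Z$ with probability at least $\eta^{n_1n_2}$.

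The trials of two far edges are independent random trials. The first meets the second but avoids $Z$ with probability at most $1/(T+1)$, because the second is exchangeable with the $T$ trials that define $Z$. For $T\ge2h^4\eta^{-n_1n_2}$, this contradicts Lemma 1 and proves the claim.

Next we show that the vector $r(z)=(r_j(z))_j$ takes few approximate values on $Z$. Put $B=2KT/\eta$. Call column $j$ *tame* if $r_j\le B$ on $Z$. By (1), the expected fraction of other columns is at most $\eta$.

Along a $b$-walk, $Y_j=e^{-r_j}$ is a submartingale in $[0,1]$. For its values $Y,Y'$ at consecutive stopping times, we have $\mathbb E(Y'-Y)^2\le\mathbb EY'^2-\mathbb EY^2$. Mark the first node of each of the sampled walks. Mark a further node whenever the vector $(Y_j)_j$ has moved by more than $\zeta=\eta e^{-B}$ in root mean square since the last mark. By telescoping, the expected number of marks is at most $T(1+\zeta^{-2})$.

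By Markov's inequality, we can fix an outcome with $p(Z)\le4\eta$, with a tame fraction of at least $1-4\eta$, and with at most $4T(1+\zeta^{-2})$ marks. Use the seminorm $\|v\|=\mathbb E_j[|v_j|\mathbf 1_{j\text{ tame}}]$. Every $r(z)$ with $z\in Z$ is within $\eta$ of $r$ at a marked node.

Splitting walks at their first visit to $Z$ gives

$$M_{ij}=KF(i,j)+\sum_{z\in Z}c_i(z)\,r_j(z),$$

with coefficients $c_i(z)\ge0$ that do not depend on $j$. Averaging over $j$ gives $\sum_zc_i(z)\le K$. At least half of the rows have $\mathbb E_jF(i,j)\le8\eta$. Each such row is within $9K\eta$ of a nonnegative combination of the marked vectors with coefficient sum at most $K$.

The marked vectors have norm at most one, so these combinations are covered by a number of balls of radius $\eta$ that is independent of $n$. For large $n$, two rows are therefore within $18K\eta+2\eta\le\gamma/5$ of each other. But any two rows differ by at least $\gamma$ in half of the columns. Their distance is at least $\gamma(1/2-4\eta)>\gamma/5$, a contradiction. $\square$

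**Lemma 3.** *Let $y\ge0$ have total mass $m>0$, and let $r\ge2$. In expected time polynomial in $r$ and the input size, one can find $O(r\log^2r)$ locations in the support of $y$ that meet $S_i^\gamma$ whenever $y(S_i)\ge m/r$.*

*Proof.* Draw two independent samples of $t\ge8r$ locations from $y/m$. Suppose the first sample fails for some scenario. By Chebyshev's inequality, with probability at least $1/2$ the second contains at least $t/(2r)$ members of that scenario's set $S_i$.

Condition on the $2t$ sampled items and assign them to the two samples at random. The transpose of Lemma 2 partitions the scenarios into $\exp(O(\log^2t))$ classes. For each class, let $D$ be the set of items that are high for some member. No member is low on $D$. The event above therefore requires some class with $|D|\ge t/(2r)$ to have all of $D$ in the second sample.

Thus the first sample fails with probability at most $2\exp(O(\log^2t))\,2^{-t/(2r)}$. This is at most $1/2$ for a suitable $t=O(r\log^2r)$. We check the sample and repeat if necessary. $\square$

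### Routes that rarely meet

**Lemma 4.** *There is $c>0$ such that the following holds for all sufficiently small $\rho>0$, with $p=\exp(-c\sqrt{\log(1/\rho)})$. Let $M$ be a square signal matrix and $\lambda$ a probability distribution on its indices. Suppose that for every $i$,*

$$M_{ii}\ge1\qquad\text{and}\qquad\lambda\{j:M_{ij}>1-\gamma\}\le\rho.$$

*Then one can discard indices of measure at most $p$, and give each remaining $i$ a distribution on walks from $u_i$ to $x_i$, with the following property. For independent $i,j\sim\lambda$, the probability that both remain and that their independently drawn walks share a node is at most $p$.*

*Proof.* Lower each $\mu_i$ until $M_{ii}=1$. This preserves the hypothesis. Put $\alpha_i=\mu_ig(u_i,\cdot)$, and let $W_i$ be the $\beta_i$-walk from $u_i$. Its expected number of visits to $z$ is $\alpha_i(z)\beta_i(z)$. Applying (1) forward and backward gives

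$$\Pr[\beta_j\ge t\beta_i\text{ somewhere on }W_i]\le\frac{M_{ij}}t,\qquad\Pr[\alpha_j\ge t\alpha_i\text{ somewhere on }W_i]\le\frac{M_{ji}}t.\tag{2}$$

Averages over indices now refer to $\lambda$. Let $K=\exp(c_1\sqrt{\log(1/\rho)})$, where the constant $c_1>0$ is chosen in Step 4.

**Step 1: the interruption rule.** Define

$$a=\mathbb E_j\alpha_j,\qquad b(z)=\min_{J:\ \lambda(J)\ge1-\rho}\mathbb E_j[\mathbf 1_{j\in J}\,\beta_j(z)],$$

$$\varphi_j=\min(\beta_j,Kb),\qquad\Phi=\mathbb E_j\varphi_j,\qquad\kappa=K^5\,\Delta\Phi/b.$$

The functions $b$, $\varphi_j$ and $\Phi$ are superharmonic. Where $b=0$, we also have $\Delta\Phi=0$, and we set $\kappa=0$. The hypothesis gives $\mu_ib(u_i)\le1$ for every $i$.

At each visit to a node $z$, a walk independently receives a *tick* with probability $\kappa(z)/(1+\kappa(z))$. If $f\ge0$ satisfies $(1+\kappa)f\ge Pf$, then along any $\beta$-walk $(z_t)$ the process

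$$\mathbf 1[\text{no tick before time }t]\cdot f(z_t)/\beta(z_t)\tag{3}$$

is a supermartingale.

The operator $1+\kappa-P$ has a nonnegative inverse. Let $e_j\ge0$ solve $(1+\kappa)e_j=Pe_j+\Delta\varphi_j$. Since $(1+\kappa-P)(K^{-5}b)\ge K^{-5}\kappa b=\Delta\Phi$, we have

$$\mathbb E_je_j\le K^{-5}b.\tag{4}$$

We claim that for a $\beta_j$-walk from a node $z$ with $0<\beta_j(z)\le Kb(z)$,

$$\Pr[\text{no tick before the walk enters }\{\beta_j>2Kb\}\text{ or ends}]\le\frac{2e_j(z)}{\beta_j(z)}.\tag{5}$$

To see this, put $f=\beta_j-\varphi_j+e_j\ge0$. Then

$$(1+\kappa)f\ge\beta_j-\varphi_j+Pe_j+\Delta\varphi_j=Pf+\Delta\beta_j.$$

So (3) remains a supermartingale if we give it the value $1$ when the walk ends without any tick. It starts at $e_j(z)/\beta_j(z)$, and $f\ge\beta_j/2$ on $\{\beta_j>2Kb\}$. This proves (5).

Let $\sigma$ be the first time at which $W_i$ is at a node with $\alpha_i\le Ka$. A time that never occurs is taken to be infinite. We distinguish the following parts of $W_i$.

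- The *early* times are those before $\sigma$.
- The *late* times are those from the walk's first visit to $\{\beta_i>Kb\}$ onward.
- The *core* consists of the times that are neither early nor late.
- The *body* consists of the times from $\sigma$ onward that precede the walk's first visit to $\{\beta_i>2Kb\}$. It contains the core.

Call $W_i$ *regular* if $b\le K\beta_i$ at all times and $\alpha_i\le K^2a$ from $\sigma$ onward. By (1), the first condition fails with probability at most $1/K$. If the second fails, the reversed walk reaches a node with $a/\alpha_i<K^{-2}$ and afterward one with $a/\alpha_i\ge1/K$. This also has probability at most $1/K$.

Call $W_i$ *quiet* if it is regular and has no tick in its body.

**Step 2: quiet walks rarely meet.** We show that, for independent $i,j\sim\lambda$ and independent walks,

$$\Pr[W_i,W_j\text{ are both quiet and share a node}]\le11K^{-1/2}+6\rho.\tag{6}$$

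Suppose first that $W_i$ visits a common node at an early time. Follow $W_i$ backward to the first node with $\alpha_i>Ka$. The early visit occurs at or after this point of the reversed walk. By (1), averaged over $j$, the probability that $\alpha_j\ge K^{-1/2}\alpha_i$ somewhere from this point on is at most $K^{-1/2}$. If this does not happen, then $\alpha_i>K^{1/2}\alpha_j$ at a node of $W_j$. By (2) and the hypothesis, that has probability at most $K^{-1/2}+\rho$.

Suppose next that $W_i$ visits a common node at a late time. At the first late node, some $J$ with $\lambda(J)\ge1-\rho$ satisfies $\mathbb E_j[\mathbf 1_{j\in J}\beta_j]<\beta_i/K$. So the probability that $\beta_j\ge K^{-1/2}\beta_i$ somewhere from then on is at most $K^{-1/2}+\rho$. If this does not happen, then $\beta_i>K^{1/2}\beta_j$ at a node of $W_j$. That has probability at most $K^{-1/2}+\rho$.

These two cases, and the two with $i$ and $j$ exchanged, contribute at most $8K^{-1/2}+6\rho$.

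It remains to consider a node in both cores. Apply (3) to $W_i$ from time $\sigma$, with $f=e_j$. If $W_i$ is regular, then $b\le K\beta_i$ at that time. By (4), the probability that $W_i$ is quiet and $e_j\ge K^{-3}\beta_i$ somewhere in its core is at most $K^3\cdot K^{-5}\cdot K=1/K$.

Otherwise, if $W_i$ is quiet, then $e_j\le K^{-2}b$ throughout its core. Condition on such $i$, $j$ and $W_i$. Stop $W_j$ at its first core time at a core node of $W_i$ with $b\le K\beta_j$. To be quiet, it must then satisfy the event in (5), which has probability at most $2K^{-2}\cdot K=2/K$. This proves (6).

**Step 3: an index with a low twin is often quiet.** Let

$$D_i=\{z:\ b(z)>0,\ \ b(z)/K\le\beta_i(z)\le2Kb(z)\}.$$

If $W_i$ is regular but not quiet, it has a tick at a node $z\in D_i$ with $\alpha_i(z)\le K^2a(z)$. The expected number of ticks at any such node is at most

$$\alpha_i(z)\beta_i(z)\kappa(z)\le2K^8a(z)\,\Delta\Phi(z)=:\nu(z).$$

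The measure $\nu$ does not depend on $i$, and

$$\nu(V)=2K^8\,\mathbb E_i[\mu_i\Phi(u_i)]\le2K^9.$$

Let $E_{ij}=\{z\in D_i:\beta_j(z)<(1-\gamma/2)\beta_i(z)\}$. Call $j$ a *twin* of $i$ if $\nu(E_{ij})\le\gamma/8$.

Suppose that $i$ has a twin $j$ with $M_{ij}\le1-\gamma$. A tick of the above kind occurs in $E_{ij}$ with probability at most $\gamma/8$. By (2), the walk visits $D_i\setminus E_{ij}$ with probability at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. Hence, for large $K$,

$$\Pr[W_i\text{ is quiet}]\ge\gamma/2-\gamma/8-2/K\ge\gamma/4.\tag{7}$$

We discard the indices that have no such twin.

**Step 4: few indices are discarded.** The twins of a discarded index have measure at most $\rho$. If $\nu=0$, all indices are twins and none is discarded. Otherwise, sample $\lceil16K^9\gamma^{-1}\log(1/\rho)\rceil$ nodes independently from $\nu/\nu(V)$. If $j$ is not a twin of $i$, the sample misses $E_{ij}$ with probability at most $\rho$.

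Put $\theta=1-\gamma/4$. Form a signal matrix with one row for each sampled node $z$ and each integer $l$ with $\theta/K\le\theta^l\le2K$. Its entry in column $j$ is $\beta_j(z)/(\theta^lb(z))$. For small $\rho$, it has at most $K^{10}$ rows. Lemma 2, with $\gamma/4$ in place of $\gamma$, partitions the indices into $\exp(O(\log^2K))$ classes. Choose $c_1$ so small that there are at most $\rho^{-1/2}$ classes.

Suppose a sampled $z$ lies in $E_{ij}$. Choose $l$ with $\theta^l\le\beta_i(z)/b(z)<\theta^{l-1}$. In row $(z,l)$, the entry of $i$ is at least $1$, and the entry of $j$ is less than $(1-\gamma/2)/\theta\le\theta$. So $i$ and $j$ lie in different classes.

The class of a discarded index thus has expected measure at most $2\rho$. With probability at least $1/2$, its measure is at most $4\rho$. The classes of measure at most $4\rho$ always have total measure at most $4\sqrt\rho$. Therefore the discarded indices have measure at most $8\sqrt\rho$.

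Give each remaining $i$ the law of $W_i$ conditioned on being quiet. By (6) and (7), the meeting probability is at most $16\gamma^{-2}(11K^{-1/2}+6\rho)$. The lemma follows with $c=c_1/3$. $\square$

### Separators

**Lemma 5.** *Put $\eta=1/(8h^2)$. There is $c'>0$ such that the following holds. Let $y\ge0$ be defined on a set $X$ of locations, with sufficiently large total mass $m$ and with $y(s)\le\sqrt m$ for all $s$. Restrict the detection sets to $X$, and call $i$ shallow if $y(S_i^\gamma)\le\sqrt m$. In expected polynomial time, one can find a partition $X=X_0\cup X_1\cup X_2$ such that*

$$y(X_0)\le m\,e^{-c'\sqrt{\log m}},\qquad y(X_1),\,y(X_2)\le(1-\eta/4)m,$$

*and such that $S_i$ avoids $X_1$ or $X_2$ for every shallow $i$ with $y(S_i\setminus X_0)\ge1/4$.*

*Proof.* Let $\bar y=y/m$ and $\rho=m^{-1/4}$. Take $p$ from Lemma 4, and put $\Lambda=\lfloor p^{-1/4}\rfloor$. Let $\Gamma$ be the graph on $X$ in which two locations are adjacent if both lie in $S_i$ for some shallow $i$. Fix one such scenario for each edge.

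Consider flows on simple paths of $\Gamma$, including one-vertex paths. The flow from $s$ to $s'$ must be at most $\bar y(s)\bar y(s')$, and the flow through each vertex $s$ at most $\Lambda\bar y(s)$. We claim that the maximum total flow is at most $1-\eta$.

Suppose it is larger. Draw $s,s'\sim\bar y$ independently, and select each path from $s$ to $s'$ with probability equal to its flow divided by $\bar y(s)\bar y(s')$. This yields a path with at least one edge, except with probability at most $\eta+m^{-1/2}$.

Say that an edge $vv'$ with scenario $i$ *uses* the pairs $(i,v)$ and $(i,v')$. Let $\omega(i,v)$ be the expected number of uses of $(i,v)$ by the random path. Then $\sum_i\omega(i,v)\le2\Lambda\bar y(v)$, and the total of $\omega$ lies between $1$ and $2\Lambda$. Normalize $\omega$ to a distribution $\lambda$ on pairs.

Consider the square signal matrix with entry $M(i,v')$ in row $(i,v)$ and column $(i',v')$. Its diagonal is high. By shallowness, the entries of any row that exceed $1-\gamma$ have measure at most $2\Lambda/\sqrt m\le\rho$. So Lemma 4 applies. Replace each use on the random path by an independent walk from that lemma. If no used pair is discarded, we obtain a connected subgraph of $G$ containing $x_s$ and $x_{s'}$. A discarded pair is used with probability at most $2\Lambda p$. Two independent subgraphs of this kind meet with probability at most $4\Lambda^2p$.

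Now give the vertices of $H$ independent locations from $\bar y$, and carry out this construction for each edge of $H$. Far edges receive independent subgraphs. The probability that a construction fails, or that the subgraphs of two far edges meet, is at most

$$2h^2(\eta+m^{-1/2}+2\Lambda p)+8h^4\Lambda^2p<1.$$

This contradicts Lemma 1 and proves the claim.

By linear programming duality, we can compute lengths $\ell(s)\ge0$ with

$$\mathbb E_{s,s'\sim\bar y}\,(1-d(s,s'))_++\Lambda\sum_s\bar y(s)\ell(s)\le1-\eta.$$

Here $d$ is the shortest-path distance in $\Gamma$ with vertex lengths $\ell$, endpoints included. In particular,

$$\sum_s\bar y(s)\ell(s)\le1/\Lambda,\qquad\mathbb E\min(1,d(s,s'))\ge\eta.\tag{8}$$

We now round these lengths. Let $\xi=\eta/32$, and put all locations with $\ell(s)>\xi$ into $X_0$. For a shallow $i$, call the remainder of $S_i$ a *block* if its mass is at least $1/4$. Blocks are cliques of $\Gamma$. Take a maximal family of disjoint blocks, and choose a *center* in each. There are at most $4m$ centers, and every location in a block is within distance $3\xi$ of one.

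Choose a radius $t$ uniformly from $[4\xi,8\xi]$, and order the centers at random. For each $s$ in a block, find the first center $v$ with $d(v,s)-\ell(s)\le t$. Put $s$ into the cluster of $v$ if $d(v,s)\le t$, and into $X_0$ otherwise. All remaining locations form singleton clusters.

If $s$ joins the cluster of $v$ and $s'$ shares a block with $s$, then $d(v,s')-\ell(s')\le t$. So the center selected for $s'$ comes no later than $v$. By symmetry, all members of a block outside $X_0$ lie in one cluster.

For the $j$-th closest center to send $s$ into $X_0$, the radius must lie in an interval of length $\ell(s)$, and that center must precede the $j-1$ closer ones. This has probability at most $\ell(s)/(4\xi j)$. By (8), $\mathbb E\,y(X_0)=O(m\log m/\Lambda)$. We repeat until $y(X_0)$ is at most twice this bound, which gives the stated estimate.

Distances within a cluster are at most $16\xi=\eta/2$. If a cluster has mass $\delta m$, then (8) gives $\eta\le\eta/2+1-\delta^2$, so $\delta\le1-\eta/4$. Let $X_1$ be a cluster of mass at least $\eta m/4$, if one exists. Otherwise, add clusters to $X_1$ until this mass is reached. The remaining clusters form $X_2$. $\square$

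*Proof of Theorem 1.* Put the locations with $y(s)>2/\varepsilon$ into $N$. There are at most $\varepsilon m/2$ of them. The other locations form the initial piece. We take $C\ge4/\varepsilon^2$ sufficiently large.

While some piece $X$ has mass $m'>C$, apply Lemma 5 with tolerance $\gamma/2$, and replace $X$ by $X_0\cup X_1$ and $X_0\cup X_2$. Also add to $N$ two sets from Lemma 3, again with tolerance $\gamma/2$.

- For the first set, use $y$ restricted to $X$, with $r=\sqrt{m'}$ and all strengths divided by $1-\gamma/2$. Every scenario that is not shallow in $X$ then has a signal above $(1-\gamma/2)^2>1-\gamma$ at some added location.
- For the second set, needed only if $y(X_0)>0$, use $y$ restricted to $X_0$, with $r=\max(2,4y(X_0))$. This set meets $S_i^\gamma$ whenever $y(S_i\cap X_0)\ge1/4$.

Every other scenario with $S_i\subseteq X$ and $y(S_i)\ge1/2$ is shallow and has $y(S_i\setminus X_0)\ge1/4$. Its set $S_i$ therefore lies in one of the two new pieces. This maintains (c).

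For large $C$, both $y(X_0)$ and the number of added locations are at most $m'/\log^2m'$. Each new piece has mass at most $\theta m'$, where $\theta=1-\eta/8$. The recursion thus has depth $O(\log m)$, produces polynomially many pieces, and ends with (a).

Let $U(X)$ be the total mass of the final pieces descended from $X$, plus the number of locations added to $N$ while producing them. By induction on $J$, if $y(X)\le C\theta^{-J}$, then

$$U(X)\le y(X)\prod_{j=0}^{J-1}\Big(1+\frac{2}{\log^2(C\theta^{-j})}\Big).$$

For large $C$, the infinite product is at most $1+\varepsilon/2$. For the initial piece, $U(X)-y(X)$ equals $\sum_sy(s)\,\mathrm{ex}(s)$ plus the number of locations added during the recursion. This proves (b). $\square$

### The algorithms

*Proof of Theorem 2.* We allow failures; the stated theorem is the case $q_s=q_0=1$. Let OPT be the optimal value of $R$. We may assume $\varepsilon\le1/4$ and $1/\varepsilon<k<|\mathcal S|$, since smaller $k$ can be handled by enumeration.

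Choose a set $\mathcal B$ of $\lceil\varepsilon k\rceil\le2\varepsilon k$ locations greedily for $R^\gamma$. Our output will contain $\mathcal B$, so in the analysis we may assume $R^\gamma(\mathcal B)\le\mathrm{OPT}$. Let $v_i=w_i\prod_{s\in\mathcal B\cap S_i^\gamma}(1-q_s)$. Greedy gains are nonincreasing, so every $s\notin\mathcal B$ satisfies

$$\sum_{i:\ s\in S_i^\gamma}v_i\le\frac{\mathrm{OPT}}{q_0\varepsilon k}.\tag{9}$$

For $\mathcal A\subseteq\mathcal S\setminus\mathcal B$, put

$$f_i(\mathcal A)=v_i\Big(1-\prod_{s\in\mathcal A\cap S_i}(1-q_s)\Big),\qquad f=\sum_if_i.$$

These functions are nondecreasing and submodular, and $R^\gamma(\mathcal A\cup\mathcal B)\ge R^\gamma(\mathcal B)+f(\mathcal A)\ge R(\mathcal A\cup\mathcal B)$. Let $\mathcal O$ maximize $f$ among sets of size $k-|\mathcal B|$. By submodularity,

$$R^\gamma(\mathcal B)+f(\mathcal O)\ge(1-2\varepsilon)\mathrm{OPT}.\tag{10}$$

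Let $C$ be the constant of Theorem 1 for accuracy $q_0\varepsilon^2$. Start with a greedy set $\mathcal A$ for $f$ of size $k-|\mathcal B|$. Exchange up to $2C^2$ locations for equally many others, as long as this increases $f$ by a factor greater than $1+\varepsilon/(2k)$. The initial value is at least $f(\mathcal O)/2$, so there are $O(k/\varepsilon)$ exchanges. Output $\mathcal A\cup\mathcal B$.

Apply Theorem 1 to the locations $\mathcal A\cup\mathcal O$ with $y\equiv1$. At most $4q_0\varepsilon^2k$ locations lie in $N$ or in several pieces. Call $i$ *exceptional* if $S_i^\gamma$ contains one of them. By (9), the exceptional scenarios have $\sum v_i\le4\varepsilon\,\mathrm{OPT}$.

Group the locations that lie in exactly one piece according to that piece, and make the others singleton groups. For every nonexceptional $i$, the set $S_i\cap(\mathcal A\cup\mathcal O)$ lies within one group.

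The *imbalance* of a group $Y$ is $|Y\cap\mathcal O|-|Y\cap\mathcal A|$. The imbalances lie in $[-C,C]$ and sum to zero. Order the groups so that all partial sums lie in $(-C,C]$, by taking a negative term exactly when the current sum is positive. By the pigeonhole principle, some nonempty run of at most $2C$ groups has sum zero. Remove it and repeat. This partitions $\mathcal A\cup\mathcal O$ into at most $2k$ *bundles*, each of imbalance zero and size at most $2C^2$.

For a bundle $Y$, the set $\mathcal A_Y=(\mathcal A\setminus Y)\cup(\mathcal O\cap Y)$ is an allowed exchange. If $i$ is not exceptional, then

$$\sum_Y\big(f_i(\mathcal A_Y)-f_i(\mathcal A)\big)=f_i(\mathcal O)-f_i(\mathcal A).$$

If $i$ is exceptional, monotonicity and submodularity bound the same sum below by $-f_i(\mathcal A)\ge f_i(\mathcal O)-f_i(\mathcal A)-v_i$. Local optimality now gives

$$\varepsilon f(\mathcal A)\ge f(\mathcal O)-f(\mathcal A)-4\varepsilon\,\mathrm{OPT}.$$

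Since $f(\mathcal A)\le\mathrm{OPT}$, inequality (10) yields $R^\gamma(\mathcal A\cup\mathcal B)\ge(1-7\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. $\square$

*Proof of Theorem 3.* Assume $1\le k<|\mathcal S|$, and let $\mathcal O$ be optimal. By linear programming, find $y^*\ge0$ of mass at most $k/\varepsilon$ that minimizes $\sum_iw_i(1-y^*(S_i))_+$.

Compare $y^*$ with the feasible vector $(1-\varepsilon)y^*+\mathbf 1_{\mathcal O}$. For that vector, the terms of the scenarios detected by $\mathcal O$ vanish, and every other term grows by at most $\varepsilon w_i$. Hence

$$\sum_{i:\ S_i\cap\mathcal O\ne\emptyset}w_i(1-y^*(S_i))_+\le\varepsilon\,\Pi(\mathcal O).$$

We abandon the scenarios with $y^*(S_i)<1/2$. Those among them that $\mathcal O$ detects have total weight at most $2\varepsilon\Pi(\mathcal O)$.

Let $\pi_1$ be the uniform distribution on $\mathcal S$. In round $t$, apply Theorem 1 with accuracy $\varepsilon^2/2$ to $y^*+k\pi_t$, whose mass is at most $2k/\varepsilon$. This gives $|N_t|\le\varepsilon k$ and $\sum_s\pi_t(s)\,\mathrm{ex}_t(s)\le\varepsilon$. Let $Q$ be a polynomial upper bound on the number of pieces, and set

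$$\pi_{t+1}(s)\propto\pi_t(s)\big(1+\mathrm{ex}_t(s)/Q\big).$$

After $T=\lceil Q\log|\mathcal S|/\varepsilon\rceil$ rounds, every $s$ satisfies

$$2^{\sum_t\mathrm{ex}_t(s)/Q}\le\prod_t\big(1+\mathrm{ex}_t(s)/Q\big)\le|\mathcal S|\,(1+\varepsilon/Q)^T.$$

Thus $\sum_t\mathrm{ex}_t(s)\le3\varepsilon T$. Summing over $s\in\mathcal O$ shows that in some round the pieces $X$ satisfy

$$\sum_X|\mathcal O\cap X|\le(1+3\varepsilon)k.\tag{11}$$

In each round, consider the scenarios that are not abandoned and have $N_t\cap S_i^\gamma=\emptyset$. Assign each of them to a piece containing its set $S_i$. By Lemma 3 with $r=2C$, each piece contains a set of at most $C'$ locations, for a constant $C'$, that detects all its assigned scenarios with tolerance.

Enumerate the subsets of size at most $C'$ in each piece. Value each subset by the weight of the scenarios assigned to that piece that it detects with tolerance. By dynamic programming over the pieces, choose one subset per piece with total size at most $(1+3\varepsilon)k$ and maximum total value. Add $N_t$, and return the best placement over all rounds.

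In a round satisfying (11), one feasible choice takes $\mathcal O\cap X$ when this set has at most $C'$ elements, and the set from Lemma 3 otherwise. Together with $N_t$, this choice detects with tolerance every scenario that $\mathcal O$ detects and that was not abandoned. The output therefore has at most $(1+4\varepsilon)k$ sensors and satisfies $\Pi^\gamma\le(1+2\varepsilon)\Pi(\mathcal O)$. Rescaling $\varepsilon$ completes the proof. $\square$

### Hardness

*Proof of Theorem 4.* (a) Vertex cover in cubic graphs is NP-hard with a constant multiplicative gap (Alimonti and Kann, 2000). Subdivide every edge with four new vertices. This raises the optimum by exactly twice the original number of edges, so a constant gap remains.

Form a matching from the middle edge of each subdivided path and one edge at each original vertex. The other edges form vertex-disjoint paths. Place the vertices on a horizontal line so that each of these paths is consecutive. They are the sensor locations, each with detection limit $1$, and they have no outgoing pipes.

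We create one scenario of weight and strength $1$ per edge. For a path edge, put its intrusion node between its two endpoints, with a pipe of weight $1$ to each.

For the matching edges, add one hub above the line and one below it. Give each matching edge $e$ a distinct rational unit vector $v_e$ with positive coordinates, of the form $(j^2-1,2j)/(j^2+1)$ with $j\ge2$. Put its intrusion node farther along the line. Add pipes from this node to the two hubs, and from the two hubs to each endpoint of $e$, with the coordinates of $v_e$ as weights.

The network is planar and acyclic. The signal of a matching edge $e$ at an endpoint of a matching edge $e'$ is $\langle v_e,v_{e'}\rangle$, which reaches $1$ exactly when $e=e'$. Thus every scenario is detected precisely at the endpoints of its edge. Scaling down all pipe weights and adjusting the strengths makes the incoming weights at each node sum to at most one, as mixing with clean water requires.

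The subdivided graph has maximum degree three, so we may assume that it has at most $3k$ edges. Each missed edge can be covered by one more vertex. The gap for vertex cover therefore gives the claim.

(b) Take a maximum coverage instance with elements $1,\dots,n$. Fix an integer $L$ with $1/(L-1)\le1-\gamma$, and put $\delta=L^{-n-1}$. Create one intrusion node and, for each set $s$, a location with detection limit $1$. For each element $j\in s$, join the intrusion node to this location by its own two-pipe path, with total travel time $j$ and pipe weights $1$ and $\delta L^j$. The network is planar, acyclic and of treewidth at most two.

Scenario $i$ has weight $1$, deadline $i$ and strength $L^{-i}/\delta$. Its signal at $s$ is $\sum_{j\in s,\ j\le i}L^{j-i}$. This is at least $1$ if $i\in s$, and less than $1/(L-1)\le1-\gamma$ otherwise. So $R$ and $R^\gamma$ both equal the given coverage function, which is NP-hard to approximate within $1-1/e+\varepsilon$ (Feige, 1998). $\square$
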